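# Trapping of Repelling Agents in a Virtual Tube: Two Agents Decide in the Plane, and No Fixed Number Does in Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the connected quadrangle virtual tube of Gao, Bai and Quan, all agents follow one guidance law and repel each other. Deadlock is excluded by finding a front agent that nobody can push back. This paper determines how far that argument reaches. Let the tube be a simple polygon, and let the law have an inward value at each reflex corner. We prove that three properties are equivalent: no swarm of any size can stay in the tube forever under any line-of-sight repulsion, reciprocal or not; the law has no zero and no two mutually visible points where it points head-on; the tube has a finite decomposition of the type behind their modified switching logic. Two constructions then mark the limits. At an elbow of less than 90°, advancing their switching line by any angle produces a deadlock of identical agents in some arbitrarily wide tubes, if the avoidance radius is at most 1.8 safety radii and the barrier regularization is small. In three dimensions, for every $m\ge2$ and sufficiently small agents, some smooth potential field in a straight tube traps no swarm of fewer than $m$ agents, but holds $m$ identical agents in a stable deadlock. The results concern progress, and collision avoidance must be established separately.

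## I. Introduction

A virtual tube is an obstacle-free region shared by a whole swarm [1]–[3]. In the manner of the artificial potential field method [4], each agent adds two terms. The first is a guidance term, which depends on its position in the tube. The second is a repulsion from its neighbors. A guidance law that works for one agent may fail for a swarm, because the agents can hold each other back. Since the number of agents is not known in advance, a deadlock analysis has to cover all swarm sizes.

Existing analyses of virtual tubes give sufficient conditions for particular controllers. For a trapezoid, Gao, Bai and Quan [1] observe that the agent nearest to the finishing line can only be pushed forward. For connected quadrangles, they describe a deadlock of two agents under a direct switching logic. They remove it by delaying the switch to a line perpendicular to the new heading. Related angle conditions are used for curved tubes [2] and for trapezoids with obstacles [3]. For control barrier functions [5] and robots with individual goals, Grover, Liu and Sycara [6] describe deadlock as a force balance. The number of cases in their analysis grows rapidly with the number of robots.

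The design in [1] raises three questions. Is it enough to inspect two agents? Are there deadlock-free laws that no front-agent argument can certify? Can the switch be made earlier? This paper answers them. Its contributions are as follows.

- **An exact planar criterion** (Theorem 1). Consider a simple polygon and a guidance law with an inward value at each reflex corner. Some swarm can be trapped under some line-of-sight repulsion if and only if one or two agents can be deadlocked. Otherwise, a finite front-agent certificate exists, and the time until an agent leaves is bounded independently of the swarm size. The repulsion may be non-reciprocal and of any range. Proposition 1 gives a perturbative converse for the short-range barrier of [1] with unequal gains.
- **Sharpness of the modified switching logic** (Theorem 2). Suppose that $r_{\mathrm a}\le1.8r_{\mathrm s}$ and that the barrier regularization is small. At an elbow of less than 90°, every earlier switching line through the inner corner deadlocks identical agents in some arbitrarily wide tubes.
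- **A lower bound in space** (Theorem 3). For smooth potential fields in a cylinder and sufficiently small agents, the size of the smallest trapped swarm can be any $m\ge2$. Hence, testing swarms up to a fixed size cannot establish deadlock-freeness in three dimensions.

To the best of our knowledge, the criterion and both constructions are new. Several ingredients are borrowed. The front-agent argument is taken from [1]. Convex hulls and relative convex hulls serve as Lyapunov objects in [7], [8]. The angle count in Lemma 2 is of Poincaré–Hopf type, and the approximation of set-valued fields is standard [9]. An analogous contrast between dimensions is known in revealed preference theory, where a pairwise axiom excludes all cycles for two commodities [10] but not for three [11].

## II. Problem Formulation

### A. Virtual Tube and Guidance Law

Except in Section V, the tube $\mathcal Q\subset\mathbb R^2$ is a compact simple polygon. This includes the connected quadrangle tubes of [1]. Two points *see each other* if the segment between them lies in $\mathcal Q$.

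For a vertex $\mathbf z$ of a simple polygon $P$, let $I_P(\mathbf z)$ be the cone of vectors having nonnegative inner product with the inward normals of both edges at $\mathbf z$. At a convex vertex, this is the tangent cone of $P$. At a reflex vertex, it is the negative of the closed exterior sector.

A *guidance law* $F$ assigns a nonempty convex set $F(\mathbf x)\subset\mathbb R^2$ to each $\mathbf x\in\mathcal Q$ and has a compact graph. Every continuous vector field is a guidance law. Set values allow for a range of cruising speeds, and for convexification on switching lines.

**Assumption 1.** $F(\mathbf z)\cap I_{\mathcal Q}(\mathbf z)\ne\varnothing$ at every reflex vertex $\mathbf z$ of $\mathcal Q$.

In [1], the guidance law is the sum of the line approaching term and the tube keeping term. The latter can be truncated near the walls without changing any safe motion. For convex quadrangles, Assumption 1 holds if the truncation level is high enough, because the keeping term at a corner points along the common base of two quadrangles.

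### B. Agent Model

A *motion* of $M\ge1$ agents on a time interval consists of locally absolutely continuous curves $\mathbf p_1,\dots,\mathbf p_M$ in $\mathcal Q$ that satisfy, almost everywhere,

$$
\dot{\mathbf p}_i=\kappa_i\Big(\mathbf f_i+\sum_{j\ne i}b_{ij}(\mathbf p_i-\mathbf p_j)\Big),\qquad \mathbf f_i\in F(\mathbf p_i). \tag{1}
$$

Here $\kappa_i(t)\ge\kappa_0$ for some constant $\kappa_0>0$. The coefficients satisfy $b_{ij}(t)\ge0$, and $b_{ij}=0$ unless $\mathbf p_i$ and $\mathbf p_j$ see each other. They are otherwise arbitrary. In particular, $b_{ij}\neq b_{ji}$ is allowed.

**Remark 1.** The factor $\kappa_i$ represents the saturation $\operatorname{sat}(\mathbf u,v)=\min(1,v/\|\mathbf u\|)\mathbf u$. For the modified controller of [1], the unsaturated command is bounded along safe motions. Hence $\kappa_0$ can be chosen independently of $M$ when the maximum speeds lie in a fixed compact range of positive values. Model (1) also covers limited fields of view. It covers barrier function filters as well: the projection of $\mathbf f_i$ onto feasible constraints $(\mathbf p_i-\mathbf p_j)^{\mathrm T}\mathbf u\ge -c_{ij}$ for visible neighbors has the form (1), with the multipliers as $b_{ij}$.

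### C. Two Barrier Functions

The constructions use the barriers of [1]. Let $r_{\mathrm s}<r_{\mathrm a}$ be the safety and avoidance radii, and put $R=r_{\mathrm s}+r_{\mathrm a}$. A configuration is *safe* if the closed balls of radius $r_{\mathrm s}$ around the agents are disjoint and lie in the interior of the tube.

Both barriers are nonincreasing $C^1$ functions of a distance $d$, and both vanish for $d\ge d_2$. For $(1+\epsilon_{\mathrm s})d_1\le d\le d_2$, they equal

$$
V(d)=\frac{k(1-3u^2+2u^3)}{(1+\epsilon)d-d_1},\qquad u=\frac{d-d_1}{d_2-d_1}.
$$

The agent barrier $V_{\mathrm m}$ has $(k,d_1,d_2,\epsilon)=(k_2,2r_{\mathrm s},R,\epsilon_{\mathrm m})$. For walls parallel to the heading, the wall barrier $V_{\mathrm t}$ has $(k,d_1,d_2,\epsilon)=(k_3,r_{\mathrm s},r_{\mathrm a},\epsilon_{\mathrm t})$. We always assume $2r_{\mathrm s}(1+\epsilon_{\mathrm s})<R$.

Put $\varphi=-V_{\mathrm m}'$ and $\omega=-V_{\mathrm t}'$. Agent $j$ acts on agent $i$ with the force $\boldsymbol\Phi(\mathbf p_i-\mathbf p_j)$, where $\boldsymbol\Phi(\mathbf w)=\varphi(\|\mathbf w\|)\mathbf w/\|\mathbf w\|$. Two properties are needed.

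- **(B1)** There is $d_*\in(\max(2r_{\mathrm s},R/2),R)$ near which $\varphi$ is smooth, with $\varphi(d_*)>0>\varphi'(d_*)$. Indeed, $\varphi$ is smooth and positive just below $R$, and $\varphi(R)=0$.
- **(B2)** As $\epsilon_{\mathrm m},\epsilon_{\mathrm t},\epsilon_{\mathrm s}\to0$, the functions $\varphi,\omega$ converge locally uniformly to decreasing bijections $\varphi_0:(2r_{\mathrm s},R)\to(0,\infty)$ and $\omega_0:(r_{\mathrm s},r_{\mathrm a})\to(0,\infty)$. Indeed, both limits are positive multiples of $u^{-2}+3-4u$.

### D. Trapping Problem Formulation

A swarm is *trapped* if it performs a motion on $[0,\infty)$, so that no agent ever leaves $\mathcal Q$. A *deadlock* is a constant motion. Trapping also includes periodic and irregular livelocks. The problem is to decide which guidance laws can trap a swarm.

There are two evident obstructions.

- A *zero* is a point $\mathbf p$ with $\mathbf 0\in F(\mathbf p)$.
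- A *head-on pair* consists of distinct points $\mathbf p,\mathbf q$ that see each other, such that $F(\mathbf p)$ contains a positive multiple of $\mathbf q-\mathbf p$ and $F(\mathbf q)$ contains a positive multiple of $\mathbf p-\mathbf q$.

## III. Exact Trapping Criterion for a Planar Virtual Tube

### A. Preliminaries

*1) Relative Convex Hull.* We use the following classical description of the minimum-perimeter polygon.

**Lemma 1** [12], [13]. Let $A$ and $B$ be simple polygons with $A\subset\operatorname{int}B$. There is a simple polygon $P$ with $A\subset P\subset B$ such that every convex vertex of $P$ is a convex vertex of $A$, and every reflex vertex of $P$ is a reflex vertex of $B$.

Points with a straight angle are not counted as vertices.

*2) An Angle Count.*

**Lemma 2.** Let $\mathbf g$ be a continuous, nowhere zero vector field on a simple polygon $P$. Suppose that $\mathbf g(\mathbf z)\in I_P(\mathbf z)$ at every vertex $\mathbf z$. Then some edge of $P$ contains a head-on pair of $\mathbf g$.

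*Proof.* Since $P$ is simply connected, $\mathbf g$ has a continuous argument $\phi:P\to\mathbb R$. List the $n$ vertices $\mathbf z_k$ counterclockwise and periodically. Choose direction angles $\alpha_k$ of the edges $[\mathbf z_k,\mathbf z_{k+1}]$ with $|\alpha_k-\alpha_{k-1}|<\pi$. Then $\alpha_{k+n}=\alpha_k+2\pi$.

By hypothesis, both $\phi(\mathbf z_k)-\alpha_{k-1}$ and $\phi(\mathbf z_k)-\alpha_k$ lie in $[0,\pi]+2\pi\mathbb Z$. They differ by less than $\pi$, so they lie in the same interval $[0,\pi]+2\pi m_k$. Since $m_{k+n}=m_k-1$, there is $k$ with $m_{k+1}<m_k$.

On the edge $[\mathbf z_k,\mathbf z_{k+1}]$, the function $\phi-\alpha_k-2\pi m_k$ starts at a value at least $0$ and ends at a value at most $-\pi$. It therefore equals $0$ at a point $\mathbf p$ and $-\pi$ at a later point $\mathbf q$. These points form a head-on pair. $\square$

### B. Switching Certificates

Let $K\subset\mathcal Q$ be compact. A set $C$ is a *cap* of $K$ if there are a unit vector $\mathbf n$ and numbers $c\in\mathbb R$, $\gamma>0$ such that:

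- $C$ is a relatively open and closed subset of $K\cap\{\mathbf n^{\mathrm T}\mathbf x>c\}$;
- $\mathbf n^{\mathrm T}\mathbf f\ge\gamma$ for all $\mathbf x\in C$ and $\mathbf f\in F(\mathbf x)$.

The set $K\setminus C$ is again compact. A *switching certificate* is a finite chain

$$
\mathcal Q=K_0\supset K_1\supset\dots\supset K_N=\varnothing \tag{2}
$$

in which each $K_{k-1}\setminus K_k$ is a cap of $K_{k-1}$.

Thus the tube is divided into cells, numbered from the front. Each cell has a direction of progress, and it is entered from behind across a line perpendicular to that direction. This is the arrangement used by the modified switching logic of [1].

Call a compact set $K\subset\mathcal Q$ *visibility convex* if it contains the segment between any two of its points that see each other.

**Lemma 3.** Let $K$ be visibility convex, and let $C$ be a nonempty cap of $K$ with data $\mathbf n,c,\gamma$. Put $h=\sup_C(\mathbf n^{\mathrm T}\mathbf x-c)$. Then:

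1. $K\setminus C$ is visibility convex.
2. A motion that stays in $K$ during $[0,T]$ stays in $K\setminus C$ for $0\le t\le T-h/(\kappa_0\gamma)$.

*Proof.* We first observe that

$$
\text{if }\mathbf x\in C\text{ sees }\mathbf y\in K\setminus C,\text{ then }\mathbf n^{\mathrm T}\mathbf y\le c. \tag{3}
$$

Otherwise $[\mathbf x,\mathbf y]$ would be a connected subset of $K\cap\{\mathbf n^{\mathrm T}\mathbf x>c\}$ that meets both $C$ and its complement.

Suppose that a segment in $\mathcal Q$ has both ends in $K\setminus C$ and meets $C$. By (3), both ends have height at most $c$ in the direction $\mathbf n$, which is impossible. This proves the first claim.

For the second claim, let $\psi(\mathbf x)=\mathbf n^{\mathrm T}\mathbf x-c$ on $C$ and $\psi=0$ on $K\setminus C$. This function is continuous on $K$. Put $H(t)=\max_i\psi(\mathbf p_i(t))$.

Where $H>0$, it is locally the maximum of finitely many functions $\mathbf n^{\mathrm T}\mathbf p_i-c$. Hence it is locally absolutely continuous there, and almost everywhere $\dot H=\mathbf n^{\mathrm T}\dot{\mathbf p}_i$ for each maximizing agent $i$. Every agent $j$ seen by $i$ satisfies $\mathbf n^{\mathrm T}\mathbf p_j\le\mathbf n^{\mathrm T}\mathbf p_i$, either by maximality or by (3). Therefore (1) gives $\dot H\ge\kappa_0\gamma$.

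Once $H$ is positive, it keeps growing at least at this rate. Since $H\le h$, the inequality $H(t)>0$ implies $\kappa_0\gamma(T-t)<h$. $\square$

No regularity of $F$ is used in Lemma 3.

### C. Trapping Analysis

Call $\mathbf x\in K$ an *$\mathbf n$-peak* of $K$ if $\mathbf n^{\mathrm T}\mathbf y<\mathbf n^{\mathrm T}\mathbf x$ for all $\mathbf y\in K\setminus\{\mathbf x\}$ near $\mathbf x$. The next lemma is the step that depends on planarity.

**Lemma 4.** Under Assumption 1, suppose that $F$ has no zero and no head-on pair. Then every nonempty visibility convex set $K$ has, for some unit vector $\mathbf n$, an $\mathbf n$-peak $\mathbf x$ such that $\mathbf n^{\mathrm T}\mathbf f>0$ for all $\mathbf f\in F(\mathbf x)$.

*Proof.* See the Appendix. $\square$

**Theorem 1.** Let $\mathcal Q$ be a compact simple polygon, and let $F$ be a guidance law satisfying Assumption 1. For the class of motions (1), the following are equivalent:

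- (i) $F$ has no zero and no head-on pair;
- (ii) there is no deadlock of one or two agents;
- (iii) no swarm of any size is trapped;
- (iv) $F$ has a switching certificate.

If these hold, there is $T_0$, depending only on $\mathcal Q$ and $F$, such that no motion lasts longer than $T_0/\kappa_0$. In particular, suppose that agents leave only across the finishing line and then stop interacting. Then all $M$ agents pass within time $MT_0/\kappa_0$.

*Proof.* A deadlock of one agent is a zero. A deadlock of two agents means $\mathbf f_1=b_{12}(\mathbf p_2-\mathbf p_1)$ and $\mathbf f_2=b_{21}(\mathbf p_1-\mathbf p_2)$, which gives a zero or a head-on pair. Conversely, a head-on pair gives such coefficients. Thus (i) and (ii) are equivalent. Clearly (iii) implies (ii).

Assume (iv), and discard empty caps. Let $h_k,\gamma_k$ be the constants of the $k$th cap, and put $T_0=\sum_k h_k/\gamma_k$. Consider a motion on $[0,T]$ with $T\ge T_0/\kappa_0$. Repeated use of Lemma 3 places its initial positions in $K_N=\varnothing$, which is absurd. This proves (iii) and the time bound. Applying the bound after each departure gives the last assertion.

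It remains to show that (i) implies (iv). Let $\mathcal K$ be the family of sets obtainable from $\mathcal Q$ by finitely many cap removals. All its members are visibility convex by Lemma 3.

If $C$ is a cap of $K$ and $K'\subset K$ is compact, then $C\cap K'$ is a cap of $K'$. One sequence of removals can therefore be repeated after another. Hence $\mathcal K$ is closed under finite intersections.

Suppose that $K_\infty=\bigcap_{K\in\mathcal K}K$ is nonempty. It is visibility convex, so Lemma 4 gives $\mathbf n$ and an $\mathbf n$-peak $\mathbf x$ of $K_\infty$. Take a small open disc $B$ centered at $\mathbf x$. Since $F$ has a compact graph, we may assume that $\mathbf n^{\mathrm T}\mathbf f\ge\gamma>0$ for all $\mathbf f\in F(\mathcal Q\cap\overline B)$. Since $\mathbf x$ is a peak, we may also choose $c<\mathbf n^{\mathrm T}\mathbf x$ such that $K_\infty$ misses the compact set

$$
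\Gamma=\partial B\cap\{\mathbf y:\mathbf n^{\mathrm T}\mathbf y\ge c\}.
$$

By compactness, some $K\in\mathcal K$ misses $\Gamma$. Then $K\cap B\cap\{\mathbf n^{\mathrm T}\mathbf y>c\}$ is a cap of $K$ containing $\mathbf x$. Removing it gives a member of $\mathcal K$ without $\mathbf x$, a contradiction.

Thus $K_\infty=\varnothing$. By compactness again, $\varnothing\in\mathcal K$, which is (iv). $\square$

**Remark 2.** In this class of motions, the front-agent argument is complete: after a finite subdivision of the tube, it certifies every law that traps no swarm. The subdivision need not be found in order to apply the theorem. Under Assumption 1, it suffices, for example, that $F$ has no zero and never takes opposite directions at two points that see each other. The total turning of the tube is irrelevant.

### D. Head-On Pairs under the Short-Range Barrier

The two points of a head-on pair may be much farther apart than $R$. A chain of agents can then carry the force between them.

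**Proposition 1.** Let $\mathbf f$ be a continuous field on $\mathcal Q$ with a head-on pair $\mathbf p,\mathbf q$ such that $[\mathbf p,\mathbf q]\subset\operatorname{int}\mathcal Q$. Let $\varepsilon>0$. For all sufficiently small $R$, there are a number of agents, gains $a_i>0$ and a continuous field $\tilde{\mathbf f}$ with $\sup\|\tilde{\mathbf f}-\mathbf f\|<\varepsilon$ such that

$$
\dot{\mathbf p}_i=\operatorname{sat}\Big(\tilde{\mathbf f}(\mathbf p_i)+a_i\sum_{j\neq i}\boldsymbol\Phi(\mathbf p_i-\mathbf p_j),\,v_{\mathrm m,i}\Big)
$$

has a safe, exponentially stable equilibrium.

*Proof.* Put $\mathbf e=(\mathbf q-\mathbf p)/\|\mathbf q-\mathbf p\|$ and $n=\lfloor\|\mathbf q-\mathbf p\|/d_*\rfloor$. Let $\mathbf x_j=\mathbf p+jd_*\mathbf e$ for $0\le j\le n$. For small $R$, we have $n\ge2$ and $\|\mathbf f(\mathbf x_n)-\mathbf f(\mathbf q)\|<\varepsilon/2$, and the configuration $(\mathbf x_j)$ is safe.

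For a large number $a$, define link forces

$$
\mathbf T_0=\varphi(d_*)\mathbf e,\qquad \mathbf T_j=\mathbf T_{j-1}+\mathbf f(\mathbf x_j)/a\quad(0<j<n).
$$

By (B1), $\boldsymbol\Phi$ is locally invertible at $d_*\mathbf e$. Set $\mathbf y_0=\mathbf p$ and $\mathbf y_{j+1}=\mathbf y_j+\boldsymbol\Phi^{-1}(\mathbf T_j)$. As $a\to\infty$, we have $\mathbf y_j\to\mathbf x_j$. Hence the configuration $(\mathbf y_j)$ is safe for large $a$, and only consecutive agents interact because $2d_*>R$.

Take $a_0=\|\mathbf f(\mathbf p)\|/\varphi(d_*)$, $a_n=\|\mathbf f(\mathbf q)\|/\varphi(d_*)$, and $a_j=a$ otherwise. All forces balance if the guidance at $\mathbf y_j$ is $\mathbf g_j=\mathbf f(\mathbf x_j)$ for $j<n$, and $\mathbf g_n=-a_n\mathbf T_{n-1}$. Since $\mathbf g_n\to\mathbf f(\mathbf q)$, we can fix $a$ so that $\|\mathbf g_j-\mathbf f(\mathbf y_j)\|<\varepsilon/2$ for all $j$.

Choose $\lambda$ larger than the norm of the Jacobian of the interaction terms at $(\mathbf y_j)$. In a sufficiently small disc around each $\mathbf y_j$, interpolate from $\mathbf f$ to the field $\mathbf g_j-\lambda(\mathbf x-\mathbf y_j)$, using the latter near the center. This changes $\mathbf f$ by less than $\varepsilon$. The saturation is inactive near the equilibrium, and the linearization is Hurwitz. $\square$

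## IV. Sharpness of the Modified Switching Logic

### A. Switching Logics at an Elbow

Fix $0<\theta<\pi/2$, and put

$$
\mathbf t_1=(1,0),\qquad \mathbf t_2=(\cos\theta,\sin\theta),\qquad \mathbf e=(\sin\theta,-\cos\theta).
$$

The *elbow* of width $W$ and length $L$ is the union of the quadrangles

$$
\mathcal Q_1=[-L,0]\times[-W,0],\qquad
\mathcal Q_2=\{\mathbf x:x_1\ge0,\ 0\le\mathbf e^{\mathrm T}\mathbf x\le W\cos\theta,\ \mathbf t_2^{\mathrm T}\mathbf x\le L\}.
$$

Its inner corner is the origin. For $0\le\beta\le\theta$, the *$\beta$-logic* uses mode 2 where $x_1\cos\beta+x_2\sin\beta>0$, and mode 1 elsewhere. In mode $q$, the guidance is $v\mathbf t_q$ plus a keeping term perpendicular to $\mathbf t_q$, where $v>0$ is the common maximum speed.

In $\mathcal Q_1$ and in mode 2, the keeping term points away from the nearer wall line of the current quadrangle. Its magnitude is $\omega(d)$, where $d$ is the distance to that line. In the part of $\mathcal Q_2$ that uses mode 1, we require only that it vanish at points at least $r_{\mathrm a}$ from both wall lines of $\mathcal Q_2$. The bottom trapezoid controller of [1] has this property.

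Up to the convention on the switching line itself, $\beta=0$ is the direct logic of [1], and $\beta=\theta$ is the modified logic.

### B. Deadlock under Every Earlier Switch

**Theorem 2.** Let $0<\theta<\pi/2$ and $v,k_2,k_3>0$.

- (i) For $\beta=\theta$, no swarm is trapped in any elbow.
- (ii) Let $0\le\beta<\theta$ and $r_{\mathrm s}<r_{\mathrm a}\le1.8r_{\mathrm s}$. There are elbows of arbitrarily large width in which, for all sufficiently small $\epsilon_{\mathrm m},\epsilon_{\mathrm t},\epsilon_{\mathrm s}>0$, the $\beta$-logic has a safe deadlock of identical agents interacting through $\boldsymbol\Phi$.

Part (i) is the progress assertion of [1] for this tube. The radii in the simulation of [1] satisfy the restriction in part (ii).

*Proof.* For (i), remove the cap $\mathcal Q\cap\{\mathbf t_2^{\mathrm T}\mathbf x>0\}$ with direction $\mathbf t_2$. What remains is a cap of itself with direction $\mathbf t_1$. Lemma 3 completes the argument.

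For (ii), we build a chain across the tube and load it near its inner end with a queue of $m$ agents. We first use the limiting forces $\varphi_0,\omega_0$.

*Step 1: reference positions.* Put

$$
\mathbf y_{-1}^*=(-\delta,-r_{\mathrm s}),\qquad \mathbf y_j^*=(-\delta,-3r_{\mathrm s})+2jr_{\mathrm s}\mathbf e\quad(j\ge0).
$$

Choose a small $\delta>0$ such that $\mathbf e^{\mathrm T}\mathbf y_0^*>0$, the first coordinate of $\mathbf y_1^*$ is positive, and no $\mathbf y_j^*$ lies on the switching line.

Let $\mathbf h_j\in\{\mathbf t_1,\mathbf t_2\}$ be the heading at $\mathbf y_j^*$. We have $(\cos\beta,\sin\beta)\cdot\mathbf e=\sin(\theta-\beta)>0$, so $\mathbf h_n=\mathbf t_2$ for all large $n$. Fix such an $n$, large enough that also

$$
2nr_{\mathrm s}/\cos\theta>2nr_{\mathrm s}\cos\theta+6r_{\mathrm s}. \tag{4}
$$

*Step 2: forces.* Let $\mathbf T_j$ denote the force of chain agent $j$ on chain agent $j+1$. Set

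$$
\mathbf T_{-1}=(v,-N_1),\qquad \mathbf T_j=N_2\mathbf e-v\sum_{i=j+1}^n\mathbf h_i\quad(0\le j<n).
$$

Determine $N_1,N_2$ by the equation $\mathbf T_0=((m+2)v,-N_1)$. Then

$$
\begin{aligned}
v\mathbf t_1+(0,-N_1)-\mathbf T_{-1}&=\mathbf 0,\\
v\mathbf t_1+mv\mathbf t_1+\mathbf T_{-1}-\mathbf T_0&=\mathbf 0,\\
v\mathbf h_j+\mathbf T_{j-1}-\mathbf T_j&=\mathbf 0\quad(0<j<n),\\
v\mathbf t_2+\mathbf T_{n-1}-N_2\mathbf e&=\mathbf 0.
\end{aligned}\tag{5}
$$

As $m\to\infty$, the numbers $N_1,N_2,\|\mathbf T_j\|$ tend to infinity. The direction of $\mathbf T_{-1}$ tends to $(0,-1)$, and the directions of the other link forces tend to $\mathbf e$.

*Step 3: positions and walls.* Define

$$
\mathbf y_{-1}=(-\delta,-\omega_0^{-1}(N_1)),\qquad
\mathbf y_{j+1}=\mathbf y_j+\varphi_0^{-1}(\|\mathbf T_j\|)\frac{\mathbf T_j}{\|\mathbf T_j\|}.
$$

Define $W$ by $W\cos\theta=\mathbf e^{\mathrm T}\mathbf y_n+\omega_0^{-1}(N_2)$.

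Place $m$ further agents on the horizontal line behind $\mathbf y_0$. Number them from the rear, and let the gap in front of the $k$th one be $\varphi_0^{-1}(kv)$. Each of them is in balance, and the last pushes $\mathbf y_0$ with force $mv\mathbf t_1$.

As $m\to\infty$, we have $\mathbf y_j\to\mathbf y_j^*$. The following therefore hold for large $m$.

- Every agent is strictly inside the region of its intended mode.
- Only consecutive agents interact. Indeed, the three arms at $\mathbf y_0$ have limiting angles of at least $\pi/2$, all gaps exceed $2r_{\mathrm s}$, and $2\sqrt2\,r_{\mathrm s}>2.8r_{\mathrm s}\ge R$.
- By (4), all agents are more than $r_{\mathrm a}$ above the line $x_2=-W$.
- The queue and $\mathbf y_0$ are more than $r_{\mathrm a}$ below the line $x_2=0$. The agents $\mathbf y_1,\dots,\mathbf y_{n-1}$ have $x_1>0$ and are more than $r_{\mathrm a}$ from both wall lines of $\mathcal Q_2$.

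Fix such an $m$, and then take $L$ large. Only $\mathbf y_{-1}$ and $\mathbf y_n$ have nonzero keeping terms, namely $(0,-N_1)$ and $-N_2\mathbf e$. Their wall distances exceed $r_{\mathrm s}$. All safety areas lie in the convex set $\mathcal Q\cap\{x_2\le0\}$, so the agents see each other. By (5), this is a safe deadlock. Its width tends to infinity with $n$.

*Step 4: positive regularization.* Keep the elbow and all force vectors fixed. By (B2) and the intermediate value theorem, the same force magnitudes are attained by $\varphi,\omega$ at distances that converge to those of Step 3.

Rebuild the configuration with these distances. The two loaded walls are not parallel, so a small translation gives $\mathbf y_{-1}$ and $\mathbf y_n$ their required wall distances. All strict inequalities persist, and (5) is unchanged. $\square$

**Remark 3.** No stability is claimed for this deadlock. Its existence excludes a guarantee of passage from every safe initial configuration.

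## V. Lower Bound for a Three-Dimensional Virtual Tube

Let $\mathcal Q=\mathcal D\times[-1,1]\subset\mathbb R^3$, where $\mathcal D$ is a closed disc centered at the origin. Motions and trapping are defined as before.

Consider the potential

$$
U_0(\mathbf x)=-x_3+V_{\mathrm w}(x_1,x_2),
$$

where $V_{\mathrm w}$ is any smooth wall potential on $\mathcal D$ that vanishes near the origin. Its negative gradient is a constant heading $\mathbf e_3=(0,0,1)$ plus a bounded lateral keeping term.

**Theorem 3.** Let $m\ge2$. For all sufficiently small $R$, there is a smooth potential $U$, equal to $U_0$ outside $m$ small interior balls, such that $F=\{-\nabla U\}$ has the following properties.

- (i) No swarm of fewer than $m$ agents is trapped, whatever the coefficients in (1).
- (ii) The system of $m$ identical agents
$$
\dot{\mathbf p}_i=\operatorname{sat}\Big(-\nabla U(\mathbf p_i)+\sum_{j\neq i}\boldsymbol\Phi(\mathbf p_i-\mathbf p_j),\,v_{\mathrm m}\Big)
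$$
has a safe, exponentially stable deadlock.

*Proof.* *Step 1: a zigzag arch.* Choose $\ell\in(R/2,d_*)$ and $w>0$ with $\ell^2+4w^2=d_*^2$. For small $\eta>0$, put

$$
\mathbf x_j=\big(j\ell,\ (-1)^jw,\ -\eta j^2\big),\qquad j=1,\dots,m.
$$

For small $R$ and $\eta$, this configuration is safe and lies in an open region where $V_{\mathrm w}=0$. Consecutive distances are close to $d_*$, and all other distances exceed $R$. The guidance needed to balance agent $j$ is

$$
\mathbf g_j=b_j^{+}(\mathbf x_{j+1}-\mathbf x_j)+b_j^{-}(\mathbf x_{j-1}-\mathbf x_j),
$$

where a term is omitted if the neighbor does not exist. As $\eta\to0$, all coefficients that occur tend to $\varphi(d_*)/d_*>0$.

*Step 2: test directions.* Let $\sigma=\pm1$, with $j$ and $j+\sigma$ in $\{1,\dots,m\}$. Define

$$
\mathbf n_{j\sigma}=\Big(\frac{\eta(2j+\sigma/2)}{\ell},\ -\frac{5\eta(-1)^j}{8w},\ 1\Big).
$$

Direct calculation gives

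$$
\mathbf n_{j\sigma}^{\mathrm T}(\mathbf x_{j+s}-\mathbf x_j)=\eta\Big(-s^2+\frac{\sigma s}{2}+\frac54\,\mathbb 1_{\{s\text{ odd}\}}\Big). \tag{6}
$$

This equals $3\eta/4$ for $s=\sigma$ and $-\eta/4$ for $s=-\sigma$. It is negative for $|s|\ge2$. In particular, $\mathbf n_{j\sigma}^{\mathrm T}\mathbf g_j>0$ for small $\eta$.

For real $\tau\in[1,m]$, define $\mathbf u_\tau=(2\eta\tau/\ell,0,1)$. Then

$$
\mathbf u_\tau^{\mathrm T}\mathbf x_k=\eta\tau^2-\eta(k-\tau)^2. \tag{7}
$$

Fix $\eta$ so small that, in addition, every $\mathbf n_{j\sigma}$ and every $\mathbf u_\tau$ has norm at most $2$ and has inner product at least $1/2$ with $-\nabla U_0$ throughout $\mathcal Q$.

Let $B_j$ be disjoint closed balls of radius $\rho<\eta/16$ around the points $\mathbf x_j$, inside the open region where $V_{\mathrm w}=0$. By (6), we can take $\rho$ so small that

$$
\min_{B_j}\mathbf n_{j\sigma}^{\mathrm T}\mathbf x>\max_{B_k}\mathbf n_{j\sigma}^{\mathrm T}\mathbf x\qquad(k\ne j,\ j+\sigma). \tag{8}
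$$

*Step 3: the potential.* Let $\chi:\mathbb R^3\to[0,1]$ be smooth, compactly supported in the open unit ball, and equal to $1$ near the origin. Let $\zeta:\mathbb R\to[-1,1]$ be smooth, with $0\le\zeta'\le1$ and $\zeta(s)=s$ near $0$.

In $B_j$, write $\mathbf y=\mathbf x-\mathbf x_j$ and $\mathbf a_j=\mathbf g_j-\mathbf e_3$, and set

$$
U=U_0-\mu\,\chi(\mathbf y/\rho)\,\zeta(\mathbf a_j^{\mathrm T}\mathbf y/\mu)+\frac\lambda2\|\mathbf y\|^2\chi(\mathbf y/\mu),\qquad 0<\mu<\rho.
$$

Near $\mathbf x_j$, we have $-\nabla U=\mathbf g_j-\lambda\mathbf y$. Fix $\lambda$ larger than the norm of the Jacobian of the interaction terms at $(\mathbf x_j)$. Then (ii) holds.

Throughout $B_j$, as $\mu\to0$,

$$
-\nabla U=\mathbf e_3+\chi(\mathbf y/\rho)\,\zeta'(\mathbf a_j^{\mathrm T}\mathbf y/\mu)\,\mathbf a_j+O(\mu).
$$

The main term lies on the segment $[\mathbf e_3,\mathbf g_j]$, on which the inner product with $\mathbf n_{j\sigma}$ is positive. Hence we can fix $\mu$ and $\gamma\in(0,1/2]$ so that

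$$
-\mathbf n_{j\sigma}^{\mathrm T}\nabla U\ge\gamma\quad\text{on }B_j\qquad\text{for all }j,\sigma. \tag{9}
$$

*Step 4: a trapped swarm visits every ball.* Consider a trapped swarm of $M$ agents. For a vector $\mathbf n$, put $H_{\mathbf n}(t)=\max_i\mathbf n^{\mathrm T}\mathbf p_i(t)$. This function is bounded. As in Lemma 3, almost everywhere and for each maximizing agent $i$,

$$
\dot H_{\mathbf n}\ge-\kappa_i\,\mathbf n^{\mathrm T}\nabla U(\mathbf p_i). \tag{10}
$$

Let $S$ be the set of indices of balls that are ever visited. If $S$ is empty, then $\dot H_{\mathbf e_3}\ge\kappa_0$, which is impossible.

Suppose that $S$ is a nonempty proper subset of $\{1,\dots,m\}$. Choose $j\in S$ with a neighboring index $j+\sigma\notin S$, and put $\mathbf n=\mathbf n_{j\sigma}$. When $B_j$ is visited, (8) shows that $H_{\mathbf n}$ exceeds the height of every other ball with index in $S$. As long as this remains true, each maximizing agent is in $B_j$ or outside all balls. Thus $\dot H_{\mathbf n}\ge\kappa_0\gamma$ by (9) and (10), and it remains true forever. This contradicts boundedness. Hence all balls are visited.

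*Step 5: the balls need different agents.* By (7), every ball lies in the half-space $\mathbf u_\tau^{\mathrm T}\mathbf x\le\eta\tau^2+2\rho$. Above this level, $H_{\mathbf u_\tau}$ would grow forever at rate at least $\kappa_0/2$. Therefore

$$
H_{\mathbf u_\tau}(t)\le\eta\tau^2+2\rho\qquad(t\ge0,\ 1\le\tau\le m). \tag{11}
$$

For an integer $j$, the slab

$$
\eta j^2-\eta+2\rho<\mathbf u_j^{\mathrm T}\mathbf x<\eta j^2-2\rho
$$

has positive thickness and meets no ball. By (10), $H_{\mathbf u_j}$ increases whenever its value is in this range. After a visit to $B_j$, it therefore stays at least $\eta j^2-2\rho$.

Take a time after all balls have been visited. Suppose that one agent, at position $\mathbf p$, attains both $H_{\mathbf u_j}$ and $H_{\mathbf u_k}$ with $j\ne k$. For $\tau=(j+k)/2$, we obtain

$$
\mathbf u_\tau^{\mathrm T}\mathbf p\ge\eta\frac{j^2+k^2}{2}-2\rho\ge\eta\tau^2+\frac\eta4-2\rho>\eta\tau^2+2\rho.
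$$

This contradicts (11). The $m$ maxima are thus attained by different agents, so $M\ge m$. $\square$

**Remark 4.** For $m\ge3$, this potential has no critical point and no head-on pair. It nevertheless traps $m$ identical agents from an open set of safe initial configurations. Theorem 1 therefore fails in space, even for gradient laws in a convex tube with reciprocal short-range repulsion.

## VI. Conclusion

For a simple polygonal tube under Assumption 1, trapping by arbitrary line-of-sight repulsion is decided by one or two agents. Every law that passes this test has a finite front-agent certificate of the kind used in [1]. Under the parameter restrictions of Theorem 2, the switching line of [1] cannot be advanced about the inner corner. In three dimensions, the smallest trapped swarm can have any prescribed size $m\ge2$.

Two questions remain open here. For one fixed barrier and identical agents, the planar criterion is sufficient, but an exact criterion is not obtained. Tubes containing obstacles are also not covered, since the proof uses simple connectivity.

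## Appendix: Proof of Lemma 4

Suppose that $K$ has no peak of the required kind. Fix $\varepsilon>0$, and write $B(\mathbf x,\varepsilon)$ for an open disc. For $\operatorname{dist}(\mathbf x,\mathcal Q)<\varepsilon$, define

$$
F_\varepsilon(\mathbf x)=\operatorname{conv}F\big(\mathcal Q\cap B(\mathbf x,\varepsilon)\big)+B(\mathbf 0,\varepsilon).
$$

This map has nonempty convex values and an open graph. We find a zero or a head-on pair of $F_\varepsilon$, and then let $\varepsilon\to0$.

*Step 1: a polygonal approximation of $K$.* Triangulate $\mathcal Q$ by closed triangles $\Delta_l$. Each set $K_l=K\cap\Delta_l$ is compact and convex. For each nonempty $K_l$, choose a finite set $X_l$ of its extreme points as follows.

If $K_l$ is a point or a segment, take all its extreme points. Otherwise, divide $\partial K_l$ into finitely many closed arcs of diameter less than $\varepsilon/2$. On each arc that contains extreme points, take the first and the last. These exist because the extreme points of a planar compact convex set form a closed set. Add all extreme points of $K_l$ on $\partial\Delta_l$, of which there are at most two per side.

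Every extreme point outside $X_l$ now lies in $\operatorname{int}\Delta_l$, on an arc of diameter less than $\varepsilon/2$ with both ends in $X_l$.

Put $G=\bigcup_l\operatorname{conv}X_l$. The intersection of $K_l$ with a side of $\Delta_l$, if nonempty, has its ends in $X_l$. Consequently $G\cap K_l=\operatorname{conv}X_l$.

Call a unit vector *generic* if its linear function has a unique maximizer on every nonempty $K_l$. All but countably many unit vectors are generic. We claim:

$$
\text{for generic }\mathbf n,\text{ every }\mathbf n\text{-peak of }G\text{ is within distance }\varepsilon/2\text{ of an }\mathbf n\text{-peak of }K. \tag{12}
$$

Let $\mathbf x$ be an $\mathbf n$-peak of $G$. For every $l$ with $\mathbf x\in K_l$, it is the unique maximizer on $\operatorname{conv}X_l$. Let $\mathbf w_l$ be the maximizer on $K_l$. If $\mathbf w_l=\mathbf x$ for all these $l$, then $\mathbf x$ is an $\mathbf n$-peak of $K$.

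Otherwise, some $\mathbf w_l$ is an extreme point outside $X_l$. It lies in $\operatorname{int}\Delta_l$, so it is an $\mathbf n$-peak of $K$. The set

$$
\{\mathbf y\in\partial K_l:\mathbf n^{\mathrm T}\mathbf y\ge\mathbf n^{\mathrm T}\mathbf x\}
$$

is an arc that contains $\mathbf w_l$ and $\mathbf x$, and no other point of $X_l$. Thus $\mathbf x$ is the first point of $X_l$ met from $\mathbf w_l$ in one direction along the boundary. It follows that $\|\mathbf w_l-\mathbf x\|<\varepsilon/2$, which proves (12).

*Step 2: an enclosing polygon.* Shift the edges of $\mathcal Q$ slightly outward, keeping their directions. This gives a simple polygon $\mathcal Q'$ with $\mathcal Q\subset\operatorname{int}\mathcal Q'$. Make the shift so small that $\mathcal Q'$ lies in the open $\varepsilon$-neighborhood of $\mathcal Q$ and each vertex moves by less than $\varepsilon$.

Let $G_0$ be one of the finitely many components of $G$. Choose $0<\delta<\varepsilon/4$ such that $G_0+[-\delta,\delta]^2\subset\operatorname{int}\mathcal Q'$. This thickened set is polygonal, and its interior is connected and dense in it. Filling its holes therefore gives a simple polygon $A\subset\operatorname{int}\mathcal Q'$.

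Apply Lemma 1 to obtain $P$ with $A\subset P\subset\mathcal Q'$.

*Step 3: inward values at all vertices.* We claim that $F_\varepsilon(\mathbf z)$ meets $I_P(\mathbf z)$ at every vertex $\mathbf z$ of $P$.

Let $\mathbf z$ be reflex. It is the shifted copy of a reflex vertex $\mathbf z_0$ of $\mathcal Q$. Since $P\subset\mathcal Q'$, the exterior sector of $P$ at $\mathbf z$ contains that of $\mathcal Q'$. Hence

$$
I_{\mathcal Q}(\mathbf z_0)=I_{\mathcal Q'}(\mathbf z)\subset I_P(\mathbf z).
$$

As $F(\mathbf z_0)\subset F_\varepsilon(\mathbf z)$, the claim follows from Assumption 1.

Let $\mathbf z$ be convex, and suppose that the two sets are disjoint. Separation gives a unit vector $\mathbf n$ whose linear function is nonpositive on the cone $I_P(\mathbf z)$ and at least $\varepsilon$ on $F(\mathcal Q\cap B(\mathbf z,\varepsilon))$.

The cone has angle less than $\pi$, and $F$ is bounded. We can therefore perturb $\mathbf n$ so that it is generic, $\mathbf z$ is an $\mathbf n$-peak of $P$, and

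$$
\mathbf n^{\mathrm T}\mathbf f>0\qquad\text{for all }\mathbf f\in F(\mathcal Q\cap B(\mathbf z,\varepsilon)). \tag{13}
$$

Since $\mathbf z\in\partial A$, we can write $\mathbf z=\mathbf x+\mathbf s$ with $\mathbf x\in G_0$ and $\mathbf s\in[-\delta,\delta]^2$. The translate $G_0+\mathbf s$ lies in $P$. Hence $\mathbf x$ is an $\mathbf n$-peak of $G_0$, and so of $G$.

By (12), $K$ has an $\mathbf n$-peak in $B(\mathbf z,\varepsilon)$. By (13), this peak is of the required kind, contrary to our supposition. The claim is proved.

*Step 4: a continuous selection.* For each $\mathbf x\in P$, choose a vector in $F_\varepsilon(\mathbf x)$, using the vectors from Step 3 at the vertices. The chosen vector belongs to $F_\varepsilon$ throughout a neighborhood of $\mathbf x$. Shrink this neighborhood so that it contains no vertex other than possibly $\mathbf x$.

A subordinate partition of unity gives a continuous field $\mathbf g$ on $P$ with $\mathbf g(\mathbf x)\in F_\varepsilon(\mathbf x)$, and with $\mathbf g(\mathbf z)\in I_P(\mathbf z)$ at every vertex. By Lemma 2, $\mathbf g$ has a zero or a head-on pair. In either case there are points $\mathbf p,\mathbf q$, a unit vector $\mathbf e$ and numbers $\lambda,a,b\ge0$ such that

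$$
\mathbf q=\mathbf p+\lambda\mathbf e,\qquad[\mathbf p,\mathbf q]\subset\mathcal Q',\qquad a\mathbf e\in F_\varepsilon(\mathbf p),\qquad-b\mathbf e\in F_\varepsilon(\mathbf q). \tag{14}
$$

*Step 5: the limit.* Let $\varepsilon\to0$ along a sequence for which the bounded quantities in (14) converge. Since $F$ has a compact graph and convex values, the limits satisfy (14) with $\mathcal Q,F$ in place of $\mathcal Q',F_\varepsilon$.

If $ab=0$, then $F$ has a zero. If $\lambda=0$, then $F$ has a zero by convexity of $F(\mathbf p)$. Otherwise $\mathbf p,\mathbf q$ is a head-on pair. Each case contradicts the hypothesis. $\square$
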